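\documentclass[11pt,aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Fixation under Strong Mutualism without Matched Asymptotic Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Number fluctuations eventually destroy the stable coexistence of two competing
species. For the diffusion description of a competitive Lotka-Volterra model
with a common carrying capacity $N$, Chotibut and Nelson used formal matched
asymptotic expansions to express the fixation probability and the mean fixation
time through their plateau values and two exponential boundary layers. We give
a short proof of both formulas. A single differential identity replaces the
expansions, and Dynkin's formula and Harnack's inequality control the error.
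The proof covers arbitrary reproduction rates, every fixed strength of
mutualism, and initial populations up to any fixed multiple of $N$. For large
$N$, the error in the fixation probability, and in the mean fixation time
divided by its plateau value, is at most a constant over the initial number of
individuals. The plateau values are inputs, as in the original formulas. We
show that the plateau time is exponentially large, but do not compute its rate
or prefactor.
\end{abstract}
\maketitle

\section{Introduction}

The composition of a microbial culture and its total size can both be followed
in the laboratory, and each affects the other \cite{Elena,Sanchez}. The
two-species competitive Lotka-Volterra model is a minimal description of this
coupling. If each species limits itself more than it limits its competitor, the
mean field dynamics has a stable coexistence point. This regime is called
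mutualism in Ref.~\cite{CN}, and strong mutualism when the difference between
the two kinds of competition stays of order one as the carrying capacity $N$
grows. At finite $N$, one species is nevertheless lost in the end. The basic
observables are the probability $u$ that species 1 is the survivor and the mean
time $\tau$ until this is decided.

The main result of Chotibut and Nelson \cite{CN} describes how these quantities
depend on the initial numbers $Nc_1$ and $Nc_2$ of the two species:
\begin{equation}
u\approx P+(1-P)Q_2-PQ_1,\qquad \tau\approx T_p\,(1-Q_1-Q_2),
\label{eq:CN}
\end{equation}
with
\begin{equation}
Q_1=e^{-Nc_1/\Phi_2(c_2)},\qquad Q_2=e^{-Nc_2/\Phi_1(c_1)}.
\label{eq:Q}
\end{equation}
The functions $\Phi_1$ and $\Phi_2$ solve first order differential equations.
The plateau values $P$ and $T_p$ are the values of $u$ and $\tau$ at the
coexistence point, and are fitted to simulations in Ref.~\cite{CN}. The
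formulas are asserted outside a box of size $1/N$ at the origin.

Their derivation follows the boundary layer method of Grasman and van
Herwaarden \cite{GvH}; see also the earlier two-dimensional analysis of Roozen
\cite{Roozen}. It uses four systems of stretched coordinates, one at each saddle
point and one along each axis. Variables are separated in each, with Hermite
and confluent hypergeometric functions appearing at the saddles, and the local
solutions are then matched. The calculation is formal, and we know of no
earlier proof of Eq.~(\ref{eq:CN}). The closest rigorous work known to us is
that of Barbour \textit{et al.} \cite{BHKK}. They couple a discrete population,
started near an equilibrium on an axis, first to a branching process and then
to the mean field trajectory.

In this paper we prove Eq.~(\ref{eq:CN}) for the diffusion considered in
Ref.~\cite{CN}. For bounded $c_T=c_1+c_2$, the error in $u$ and in $\tau/T_p$
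is $O(1/(Nc_T))$. The idea is to stop the process when it reaches either an
axis or a small disk around the coexistence point. Until then, $Q_i$ is almost
a martingale, so it is almost the probability that species $i$ is lost first.
Both formulas follow at once from the Markov property. The saddle points need
no separate treatment, and no eigenvalue problem, matching, coupling or large
deviation theory is used.

Several ingredients have a long history. Exponential extinction probabilities
for branching diffusions go back to Feller \cite{Feller}, and our integral for
$\Phi_j$ is the diffusion analog of Kendall's formula for time-dependent birth
and death rates \cite{Kendall}. It\^o's formula is applied to a similar
exponential, for an epidemic model, in Ref.~\cite{Epi}. Our Lyapunov function
is a modification of Volterra's \cite{Goh}. The flatness of the plateau is an
instance of leveling \cite{Day}, and its derivation from regularity estimates
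at the scale of the fluctuations follows Refs.~\cite{FK,IS}. No theorem from
these works is needed below.

Sec.~\ref{sec:model} defines the model and states the classical tools.
Sec.~\ref{sec:fix} gives the theorem, the identity behind it, and its deduction
from three estimates. Sec.~\ref{sec:concl} discusses what remains open. The
three estimates are proved in Appendices \ref{app:time}, \ref{app:layer} and
\ref{app:plateau}.

\section{Lotka-Volterra Competition with Number Fluctuations}
\label{sec:model}

\subsection{Diffusion description}

Fix reproduction rates $\mu_1,\mu_2>0$ and interaction parameters
$0<\beta_1,\beta_2\le1$. The reproductive advantage of Ref.~\cite{CN},
$s_o=\mu_1/\mu_2-1$, is thus arbitrary. Throughout, $\{i,j\}=\{1,2\}$. The
crowding felt by species $i$ is $m_i=c_i+(1-\beta_i)c_j$, and the densities
$\bc(t)$ form an It\^o diffusion in the quadrant $c_1,c_2>0$ with generator
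\begin{equation}
L=\sum_{i=1}^2\Big(v_i\,\partial_{c_i}+\frac{D_i}{2N}\,\partial_{c_i}^2\Big),
\qquad v_i=\mu_ic_i(1-m_i),\quad D_i=\mu_ic_i(1+m_i).
\end{equation}
The coexistence point, where $m_1=m_2=1$, is
\begin{equation}
\bc^*=\frac{(\beta_1,\beta_2)}{\beta_1+\beta_2-\beta_1\beta_2},
\qquad 0<c_i^*\le 1 .
\end{equation}

Because $Lc_T$ is bounded above, the process does not explode. Let $\zeta$ be
the time at which it reaches an axis. For the initial condition $\bc$, we put
$\tau(\bc)=\E\zeta$ and let $u(\bc)$ be the probability that species 2 is the
one lost. A simultaneous loss of both species may be assigned to either without
affecting the argument. These are the probabilistic solutions of the backward
equations $Lu=0$ and $L\tau=-1$. The plateau values are
\begin{equation}
P=u(\bc^*),\qquad T_p=\tau(\bc^*).
\end{equation}

\subsection{Classical tools}

We use two forms of \textit{Dynkin's formula} \cite{Bass}. Let $\rho$ be the
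exit time from an open subset of the quadrant, and let $W$ be twice
continuously differentiable in this set and continuous on its closure. If $W$
and $LW$ are bounded and $\E\rho<\infty$, then
\begin{equation}
\E\,W(\bc(\rho))=W(\bc)+\E\int_0^\rho LW\,dt .
\label{eq:dynkin}
\end{equation}
If instead $W\ge0$ and $LW\le0$, then
\begin{equation}
\E\int_0^\rho(-LW)\,dt\le W(\bc).
\label{eq:super}
\end{equation}
Both follow from It\^o's formula by stopping on compact subsets.

We also use \textit{Harnack's inequality} (Corollary 9.25 of Ref.~\cite{GT}).
Suppose that $\sum_i(\alpha_i\partial_i^2+b_i\partial_i)$ has smooth
coefficients in a disk, with $\Lambda^{-1}\le\alpha_i\le\Lambda$ and
$|b_i|\le\Lambda$. Every nonnegative function $w$ annihilated by this operator
satisfies $\sup w\le C\inf w$ on the concentric disk of half the radius, where
$C$ depends only on $\Lambda$ and the radius. Recall that the expectation of a
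bounded function of the exit point from the disk, regarded as a function of the
starting point, is smooth and is annihilated by the generator \cite{Bass}.

\section{Fixation in the Presence of Stable Coexistence}
\label{sec:fix}

\subsection{The fixation probability and the mean fixation time}

The boundary layer widths of Ref.~\cite{CN} are defined by
\begin{equation}
x(1-x)\Phi_j'=g\Big[(1-ax)\Phi_j-\frac{1+ax}{2}\Big],
\qquad g=\frac{\mu_i}{\mu_j},\quad a=1-\beta_i,
\label{eq:ode}
\end{equation}
with the matching condition $\Phi_j(x)\to(2-\beta_i)/(2\beta_i)$ as $x\to1$.
The solution is
\begin{equation}
\Phi_j(x)=-\frac12+g\int_0^\infty\frac{(1+xs)^{ga}}{(1+s)^{g+1}}\,ds ,
\label{eq:Phi}
\end{equation}
where the integral converges because $a<1$. Indeed, for $H=\Phi_j+1/2$,
differentiation under the integral gives
\[
x(1-x)H'-g(1-ax)H
=g\int_0^\infty\partial_s\Big[\frac{(1+xs)^{ga}}{(1+s)^{g}}\Big]ds=-g,
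\]
which is Eq.~(\ref{eq:ode}). The matching condition is simply
Eq.~(\ref{eq:ode}) at $x=1$. No other solution satisfies it, since the
homogeneous solution $x^g|1-x|^{-g\beta_i}$ diverges there. We also read off
that $\Phi_j$ is nondecreasing, with $\Phi_j(0)=1/2$.

\medskip
\noindent\textbf{Theorem.} \textit{Fix $\mu_1,\mu_2>0$,
$0<\beta_1,\beta_2\le1$ and $R<\infty$. There are constants $C,\delta>0$ such
that, for all sufficiently large $N$, uniformly in $c_1,c_2>0$ with
$c_T\le R$,}
\begin{align}
\big|u(\bc)-[P+(1-P)Q_2-PQ_1]\big|&\le\frac{C}{Nc_T},\label{eq:thmu}\\
\Big|\frac{\tau(\bc)}{T_p}-[1-Q_1-Q_2]\Big|&\le\frac{C}{Nc_T},\label{eq:thmt}
\end{align}
\textit{with $Q_i$ given by Eqs.~(\ref{eq:Q}) and (\ref{eq:Phi}). Moreover,
$e^{\delta N}\le T_p\le e^{CN}$.}
\medskip

When $c_T$ is of order one, the error is $O(1/N)$, both on the plateau and
throughout the boundary layers. More generally, it tends to zero whenever the
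initial number of individuals $Nc_T$ diverges. This is the precise meaning of
the excluded box of size $1/N$, and the exclusion is necessary. For $c_2=k/N$
and $c_1\to0$, the expression $1-Q_1-Q_2$ tends to $-e^{-2k}$, whereas
$\tau\ge0$.

From now on $N$ is large, and $C$ and $\delta$ denote positive constants that
may change from line to line. They depend only on $\mu_i$, $\beta_i$ and $R$,
as do the constants in $O(\cdot)$. Enlarging $R$ if necessary, we assume that
\begin{equation}
R\ge3,\qquad \sum_i\mu_ic_i(3-m_i)\le0\quad\text{for }c_T\ge R ,
\label{eq:R}
\end{equation}
which is possible because $m_i\ge c_i$.

\subsection{The crossover profile from one identity}
\label{sec:identity}

Consider the loss of species 1. Put $z=Nc_1$, $x=c_T$, $a=1-\beta_1$ and
$\Phi=\Phi_2$. The part of $L$ that does not contain $1/N$ in the variables
$(z,x)$ is
\begin{equation}
L_0=\mu_1z\Big[(1-ax)\partial_z+\frac{1+ax}{2}\partial_z^2\Big]
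+\mu_2x(1-x)\partial_x .
\end{equation}
It describes a rare species branching within a population that grows
logistically. For $F_\lambda=e^{-\lambda z/\Phi(x)}$, direct differentiation
and Eq.~(\ref{eq:ode}) give
\begin{align}
L_0F_\lambda&=\frac{\lambda zF_\lambda}{\Phi^2}
\Big[\mu_2x(1-x)\Phi'-\mu_1(1-ax)\Phi+\lambda\mu_1\frac{1+ax}{2}\Big]
\nonumber\\
&=-\lambda(1-\lambda)\,\frac{\mu_1(1+ax)}{2\Phi^2}\,zF_\lambda .
\label{eq:identity}
\end{align}
At $\lambda=1$ we have $L_0F_1=0$ along the entire axis, saddle point included,
which identifies the crossover profile. At $\lambda=1/2$ the right side is
negative for $z>0$. This limits the time spent in the boundary layer, and hence
the accumulated effect of $L-L_0$. The same identity therefore supplies both
the profile and its error bound.

\subsection{From early loss to fixation}

Let $B$ be the disk $|\bc-\bc^*|\le K/\sqrt N$, where the constant $K\ge1$ is
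chosen in Appendix~\ref{app:time}. Let $\sigma$ be the first time at which the
process is in $B$ or on an axis, and let $q_i(\bc)$ be the probability that
species $i$ is lost at time $\sigma$. The appendices prove the following three
estimates, in this order.

First, the time $\sigma$ is negligible compared with the plateau time:
\begin{equation}
\E\sigma\le CN\ln N\quad(c_T\le R),\qquad e^{\delta N}\le T_p\le e^{CN}.
\label{eq:I}
\end{equation}
Second, the exponentials are the probabilities of early loss:
\begin{equation}
|q_i-Q_i|\le \frac{C}{Nc_T}\quad(c_T\le R).
\label{eq:II}
\end{equation}
Third, the point of entry into $B$ does not matter:
\begin{equation}
u=P\,[1+O(1/N)],\qquad \tau=T_p\,[1+O(1/N)]\qquad\text{in }B.
\label{eq:III}
\end{equation}

The process reaches $B$ before the axes with probability $1-q_1-q_2$. By the
strong Markov property at time $\sigma$ and Eq.~(\ref{eq:III}),
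\begin{align*}
u(\bc)&=q_2+(1-q_1-q_2)P+O(1/N),\\
\tau(\bc)/T_p&=\E\sigma/T_p+(1-q_1-q_2)+O(1/N).
\end{align*}
Eq.~(\ref{eq:I}) gives $\E\sigma/T_p=O(1/N)$, and Eq.~(\ref{eq:II}) lets us
replace $q_i$ by $Q_i$. Since $1/N\le R/(Nc_T)$, the theorem follows.
\hfill$\square$

\section{Conclusions}
\label{sec:concl}

The two formulas of Chotibut and Nelson express a single fact. Up to an error
of order $1/(Nc_T)$, species $i$ is lost early with probability $Q_i$, and
otherwise the population forgets its initial condition near the coexistence
point. This explains why the same exponentials govern the fixation probability
and the mean fixation time. The result concerns the diffusion, as do the
original formulas, and we make no claim about the underlying discrete master
equation.

The interpretation of $P$ as a ratio of fluxes \cite{CN} also has a simple
exact version. Restart the process at $\bc^*$ after every fixation. By the law
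of large numbers, species 1 and species 2 fix at the long-time rates
$J_1=P/T_p$ and $J_2=(1-P)/T_p$, so that
\begin{equation}
P=\frac{J_1}{J_1+J_2},\qquad T_p=\frac1{J_1+J_2}.
\end{equation}
The functions fitted to simulations in Ref.~\cite{CN}, namely
$1/(1+e^{-N\Delta S_0+\Delta S_1})$ for $P$ and $\sigma_0e^{N\sigma_1}$ for
$T_p$, result if one assumes the WKB form $J_i\approx w_ie^{-N\Psi_i}$. We
neither use nor prove this assumption, and the theorem holds with the exact
plateau values. Their sharp asymptotics is a separate problem. Prefactors for
non-gradient drifts have recently been established for nondegenerate noise and
a smooth quasi-potential \cite{Nectoux}, and an extension to noise that
vanishes on the absorbing boundary would be of interest.

\appendix

\section{Time scales of relaxation and fixation}
\label{app:time}

Here we prove Eq.~(\ref{eq:I}). Write $\bd=\bc-\bc^*$, $z_i=Nc_i$ and
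$b=(\beta_1+\beta_2)/2$. Since $1-m_i=-d_i-(1-\beta_i)d_j$,
\begin{equation}
\sum_i(1-m_i)d_i=-|\bd|^2-2(1-b)d_1d_2\le-b|\bd|^2 .
\label{eq:volterra}
\end{equation}
The bounded function $h(z)=\int_0^z s^{-1/2}e^{-2s}ds$ satisfies, throughout
the quadrant,
\begin{equation}
Lh(z_i)=-\mu_i\Big[2m_iz_i+\frac{1+m_i}{4}\Big]h'(z_i)
\le-\frac{\mu_i}{4}h'(z_i).
\label{eq:h}
\end{equation}
We use it to adapt Volterra's function to the axes. For a constant $A>0$, set
\[
U=\sum_i\frac1{\mu_i}\Big[c_i-c_i^*\ln\Big(c_i+\frac1N\Big)+Ah(z_i)\Big].
\]
Then $U\ge0$ everywhere, because $c_i^*\le1$, and $U\le C\ln N$ for $c_T\le R$.
We have
\[
\frac1{\mu_i}L\Big[c_i-c_i^*\ln\Big(c_i+\frac1N\Big)\Big]
=(1-m_i)d_i+\frac{c_i^*}{1+z_i}
\Big[1-m_i+\frac{1+m_i}{2}\,\frac{z_i}{1+z_i}\Big],
\]
and the last bracket is at most $3/2$. Therefore
\[
LU\le-b|\bd|^2+\sum_i\Big[\frac{2}{1+z_i}-\frac A4h'(z_i)\Big].
\]
If $c_i\ge c_i^*/2$, the $i$th summand is at most $C/N$. If $c_i<c_i^*/2$, then
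$bd_i^2/2\ge b(c_i^*)^2/8$. This exceeds $2/(1+z_i)$ except on a bounded
interval of $z_i$, independent of $N$, on which $h'$ has a positive lower
bound. A sufficiently large fixed $A$ thus makes the summand at most
$bd_i^2/2$, and
\begin{equation}
LU\le-\frac b2|\bd|^2+\frac CN .
\label{eq:LU}
\end{equation}
Choose $K\ge1$ with $bK^2/4\ge C$, so that $LU\le-b|\bd|^2/4$ outside $B$.
Since $|\bd|^2\ge1/N$ there, Eq.~(\ref{eq:super}) gives
\begin{equation}
\frac{\E\sigma}{N}\le\E\int_0^\sigma|\bd|^2dt\le C\ln N\qquad(c_T\le R).
\label{eq:occupation}
\end{equation}

For the upper bound on $T_p$, take $W=4NU/b+e^{4N}h(z_1)$. Outside $B$ we have
$LW\le-1$. In $B$ we have $z_1\le3N/2$, so Eqs.~(\ref{eq:h}) and (\ref{eq:LU})
give $LW\le C-\delta e^N/\sqrt N\le-1$. Hence $\tau\le W$ by
Eq.~(\ref{eq:super}). In particular, $\tau$ is locally bounded and
$T_p\le e^{CN}$.

For the lower bound, take
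$V=\sum_i\mu_i^{-1}[d_i-c_i^*\ln(c_i/c_i^*)]$. On a fixed closed disk around
$\bc^*$ that avoids the axes, $\delta|\bd|^2\le V\le C|\bd|^2$ and
$|\nabla V|\le C|\bd|$. By Eq.~(\ref{eq:volterra}), on this disk
\[
Le^{\eta NV}\le\eta\,e^{\eta NV}\big[C-(b-C\eta)N|\bd|^2\big].
\]
Fix $\eta>0$ with $C\eta\le b/2$. The right side is positive only where
$N|\bd|^2$, and hence $NV$, is bounded. Thus $Le^{\eta NV}\le C$. Applying
Eq.~(\ref{eq:dynkin}) from $\bc^*$ up to the exit from the disk yields
$e^{\delta N}\le1+CT_p$. This proves Eq.~(\ref{eq:I}).

\section{Probability of early loss}
\label{app:layer}

Here we prove Eq.~(\ref{eq:II}). By symmetry we take $i=1$, and we use the
notation of Sec.~\ref{sec:identity}. Let $x_0\le R$ be the initial value of
$x=c_T$, and put $n=Nx_0$. We may assume $n\ge1$, since $|q_1-Q_1|\le1$. Set
$r=x_0/(6R)\le1/6$, and let $\rho$ be the earlier of $\sigma$ and the exit time
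from the strip $r<x<R+1$. All pointwise bounds below refer to this strip.

\textit{The sides of the strip are rarely reached.} We have
\[
Le^{-Nx}=\frac N2e^{-Nx}\sum_i\mu_ic_i(3m_i-1),\qquad
Le^{Nx}=\frac N2e^{Nx}\sum_i\mu_ic_i(3-m_i).
\]
The first expression is nonpositive for $x\le1/3$, because $m_i\le x$. The
second is nonpositive for $x\ge R$, by Eq.~(\ref{eq:R}). Hence
$Y=e^{N(r-x)}+e^{N(x-R-1)}$ obeys $LY\le CNe^{-N/6}$. As $Y\ge1$ on the two
sides, Eqs.~(\ref{eq:dynkin}) and (\ref{eq:occupation}) give
\begin{equation}
\Pr\big[x(\rho)\in\{r,R+1\}\big]
\le e^{-5n/6}+e^{-N}+CN^2e^{-N/6}\ln N\le\frac Cn .
\label{eq:sides}
\end{equation}

\textit{The remainder $L-L_0$ is small.} In the variables $(z,x)$, the exact
generator is
\[
L=\mu_1z\Big[(1-m_1)\partial_z+\frac{1+m_1}2\partial_z^2\Big]
+(v_1+v_2)\partial_x+D_1\partial_z\partial_x
+\frac{D_1+D_2}{2N}\partial_x^2 .
\]
The polynomials $m_1-ax$, $v_1+v_2-\mu_2x(1-x)$ and $D_1$ vanish at $c_1=0$, so
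they are $O(z/N)$. Also $D_1+D_2=O(x)$. Thus
\begin{equation}
N(L-L_0)=O(z^2)\,\partial_z+O(z^2)\,\partial_z^2+O(z)\,\partial_x
+O(z)\,\partial_z\partial_x+O(x)\,\partial_x^2 .
\label{eq:remainder}
\end{equation}
Fix $0<\gamma<\min(1,g\beta_1)$, where $g=\mu_1/\mu_2$. For $k=1,2$, we have
$[xs/(1+xs)]^k\le(xs)^\gamma$ and $1+xs\le C(1+s)$. Differentiating
Eq.~(\ref{eq:Phi}) therefore gives
\begin{equation}
x^k|\Phi^{(k)}(x)|\le Cx^\gamma\int_0^\infty
\frac{s^\gamma\,ds}{(1+s)^{1+g\beta_1}}\le Cx^\gamma
\qquad(0<x\le R+1).
\label{eq:deriv}
\end{equation}
Since $1/2\le\Phi\le C$ and $x\ge r$, Eqs.~(\ref{eq:remainder}) and
(\ref{eq:deriv}) imply, for $\lambda=1/2$ and $\lambda=1$,
\begin{equation}
|(L-L_0)F_\lambda|\le C\varepsilon\,(z+z^2)F_\lambda,\qquad
\varepsilon=\frac{x_0^{\gamma-1}}{N}\le\min\Big(N^{-\gamma},\frac Cn\Big).
\label{eq:residual}
\end{equation}

\textit{The identity controls the accumulated error.} Outside $B$ we have
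$(z+z^2)F_{1/2}\le C|\bd|^2$. Indeed, for $c_1\le c_1^*/2$ the left side is
bounded and $|\bd|\ge\delta$. For $c_1>c_1^*/2$ it is at most
$C/N\le C|\bd|^2$. Eqs.~(\ref{eq:identity}) and (\ref{eq:residual}) now show
that, up to time $\rho$,
\[
LF_{1/2}\le-\delta\,zF_{1/2}+C\varepsilon|\bd|^2,\qquad
|LF_1|\le C\varepsilon\,zF_{1/2},
\]
where the second bound uses $F_1=F_{1/2}^2$ and $(1+z)F_{1/2}\le C$. The first
bound, with Eqs.~(\ref{eq:dynkin}) and (\ref{eq:occupation}), gives
\[
\delta\,\E\int_0^\rho zF_{1/2}\,dt\le1+C\varepsilon\ln N\le C .
\]
The second bound and Eq.~(\ref{eq:dynkin}) then give
\begin{equation}
|\E F_1(\bc(\rho))-F_1(\bc)|\le C\varepsilon\le C/n .
\label{eq:martingale}
\end{equation}

\textit{The two terms approximate $q_1$ and $Q_1$.} Outside the event in
Eq.~(\ref{eq:sides}), we have $\rho=\sigma$. If species 1 is lost at this time,
then $F_1=1$. If species 2 is lost, then $z=Nx\ge Nr$, and if $B$ is reached,
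then $z\ge Nc_1^*/2$. In both of these cases $F_1\le e^{-\delta n}$. Hence
$\E F_1(\bc(\rho))=q_1+O(1/n)$.

At the initial point, $F_1$ differs from $Q_1$ only in having $\Phi(c_T)$ in
place of $\Phi(c_2)$. By Eq.~(\ref{eq:deriv}) and
$(c_2/c_T)^\gamma\ge c_2/c_T$,
\[
0\le\Phi(c_T)-\Phi(c_2)\le C(c_T^\gamma-c_2^\gamma)\le Cc_1/c_T=Cz/n .
\]
It follows that $|F_1(\bc)-Q_1|\le Cz^2e^{-\delta z}/n\le C/n$. With
Eq.~(\ref{eq:martingale}), this proves Eq.~(\ref{eq:II}).

\section{Flatness of the plateau}
\label{app:plateau}

Here we prove Eq.~(\ref{eq:III}). Let $B'$ be the disk concentric with $B$ of
twice the radius. In the variable $\boldsymbol\xi=\sqrt N(\bc-\bc^*)$, it has
the fixed radius $2K$, and
\[
L=\sum_i\Big(\frac{D_i}2\partial_{\xi_i}^2+\sqrt Nv_i\,\partial_{\xi_i}\Big),
\qquad \delta\le D_i\le C,\quad \sqrt N|v_i|\le C\quad\text{in }B'.
\]
The constant in Harnack's inequality is therefore independent of $N$. The mean
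exit time from $B'$ is at most $C$, by Eq.~(\ref{eq:dynkin}) and the bound
$Le^{k\xi_1}\ge\delta$, which holds in $B'$ for a large fixed $k$.

Let $w$ be either $u$ or $\tau$, and put $w_0=\inf_Bw$. By Eq.~(\ref{eq:II}),
we have $q_1+q_2\le C/N$ on the closure of $B'$. Since $w\ge0$, the strong
Markov property at time $\sigma$ gives
\[
w\ge w_1\equiv(1-C/N)\,w_0\qquad\text{on the closure of }B'.
\]
Let $\tilde w(\bc)$ be the expected value of $w$ at the exit point from $B'$.
Then $\tilde u=u$, while $\tau-\tilde\tau$ is the mean exit time and lies in
$[0,C]$. The function $\tilde w-w_1$ is nonnegative and annihilated by $L$ in
$B'$. Its infimum over $B$ is at most $w_0-w_1=Cw_0/N$, so by Harnack's
inequality its supremum over $B$ is $O(w_0/N)$. Finally, $w_0\le w(\bc^*)$, and
hence
\[
\sup_Bu-\inf_Bu\le\frac{CP}{N},\qquad
\sup_B\tau-\inf_B\tau\le\frac{CT_p}{N}+C .
\]
Because $\bc^*\in B$ and $T_p\ge e^{\delta N}$, this proves
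Eq.~(\ref{eq:III}).

\begin{thebibliography}{99}

\bibitem{Elena}
S.~F. Elena and R.~E. Lenski, Nature Reviews Genetics \textbf{4}, 457 (2003).

\bibitem{Sanchez}
A.~Sanchez and J.~Gore, PLoS Biology \textbf{11}, e1001547 (2013).

\bibitem{CN}
T.~Chotibut and D.~R. Nelson, Physical Review E \textbf{92}, 022718 (2015),
arXiv:1412.6688.

\bibitem{GvH}
J.~Grasman and O.~A. van Herwaarden, \textit{Asymptotic Methods for the
Fokker-Planck Equation and the Exit Problem in Applications} (Springer, 1999).

\bibitem{Roozen}
H.~Roozen, SIAM Journal on Applied Mathematics \textbf{49}, 1793 (1989).

\bibitem{BHKK}
A.~D. Barbour, K.~Hamza, H.~Kaspi, and F.~C. Klebaner, Advances in Applied
Probability \textbf{47}, 1190 (2015).

\bibitem{Feller}
W.~Feller, in \textit{Proceedings of the Second Berkeley Symposium on
Mathematical Statistics and Probability} (University of California Press,
1951), p.~227.

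\bibitem{Kendall}
D.~G. Kendall, Annals of Mathematical Statistics \textbf{19}, 1 (1948).

\bibitem{Epi}
\textit{Stochastic ordering and joint limit theorems for epidemic diffusion
models with gatherings}, arXiv:2612.46559, Appendix F.2.

\bibitem{Goh}
B.~S. Goh, American Naturalist \textbf{111}, 135 (1977).

\bibitem{Day}
M.~V. Day, SIAM Journal on Mathematical Analysis \textbf{13}, 532 (1982).

\bibitem{FK}
M.~Freidlin and L.~Koralov, \textit{Nonlinear stochastic perturbations of
dynamical systems and quasi-linear parabolic PDE's with a small parameter},
arXiv:0903.0428 (2009).

\bibitem{IS}
H.~Ishii and P.~E. Souganidis, \textit{Metastability for parabolic equations
with drift}, Parts I and II, arXiv:1312.5504 (2013) and arXiv:1505.02265
(2015).

\bibitem{Bass}
R.~F. Bass, \textit{Diffusions and Elliptic Operators} (Springer, 1998).

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \textit{Elliptic Partial Differential Equations
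of Second Order}, 2nd ed. (Springer, 1983).

\bibitem{Nectoux}
B.~Nectoux, \textit{The Eyring-Kramers formula for non-Gibbsian diffusions in a
double-well potential}, arXiv:2612.22087 (2026).

\end{thebibliography}

\end{document}
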